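# A direct proof for connected facility leasing with unit scale factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Lima, San Felice and Lee gave a 7.39-approximation for connected facility leasing with scale factor 1. Their proof rests on a facility leasing algorithm and on the 1.39-approximation for Steiner tree. We give a short proof, also for scale factor 1, that invokes no outside result and improves the factor to 5. The prices that pay for the leases also pay for attaching them to the core, so a minimum spanning tree suffices. With one further argument for the online setting, we recover their offline and online guarantees for all four variants of the problem when the (smallest) scale factor is 1. For these further guarantees we cite only results on the underlying Steiner problems.

**Keywords:** leasing optimization, connected facility location, primal-dual method, approximation algorithms, competitive online algorithms

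## 1 Introduction

In a **leasing optimization problem**, a resource is acquired for one of $K$ durations and then expires. Meyerson [16] introduced the model through the **parking permit problem** (PP), and also studied the **Steiner leasing problem** (SLe). Anthony and Gupta [2] treated several offline problems, including the rooted **Steiner tree leasing problem** (STLe). For the **facility leasing problem** (FLe) with $n$ requests, Nagarajan and Williamson [17] gave a 3-approximation and an $O(K\lg n)$-competitive algorithm. Both were later extended to allow penalties [14, 18].

In the **connected facility leasing problem** (CFLe), the leased facilities must also be joined to a root by core edges, which cost $M$ times their length. De Lima, San Felice and Lee [13, 15] studied CFLe and three variants, in which core edges are leased, clients come in pairs, or both. Their guarantees assume that the (smallest) scale factor is 1. The first of them, Theorem 1 of [13], is a $(6+\beta)$-approximation for CFLe, where $\beta$ is the factor of a Steiner tree algorithm. The algorithm of Byrka *et al.* [4] makes this 7.39.

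The proofs in [13] are short reductions, and the work lies in the results they invoke. These are the four facility leasing algorithms above and a Steiner algorithm for each variant. We know of no other proof of these guarantees.

### 1.1 Our contribution

For $M=1$, we prove the factor $3+\beta$ for CFLe from first principles (Theorem 1). A minimum spanning tree has $\beta=2$, so it gives 5, whereas in the analysis of [13] it gives only 8. Thus the iterative randomized rounding of [4] is no longer needed, and the complete proof takes four paragraphs.

The gain comes from one observation. To attach a facility to the core, it suffices to link it to *one* of the clients that paid for it, and that client has enough left over to pay for the link.

We then recover the other seven guarantees of [13], listed in Table 1. None of the four facility leasing theorems is cited in our proofs. The offline bound is contained in the proof of Theorem 1, the online bound is one counting argument, and penalties add one stopping rule. For these seven entries we cite the Steiner ingredients, as [13] does, and do not reprove them.

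**Table 1.** Guarantees when the (smallest) scale factor is 1. Brackets list all results used without proof. The factors for leased core edges hold in expectation, against an oblivious adversary in the online case.

| problem | offline | online |
|---|---|---|
| CFLe | $5$ (no citation) | $O(K\lg n)$ [10] |
| LeCFLe | $O(K^E)$ [2] | $O(K^F\lg n+\lg K^E\lg\lvert V\rvert)$ [16] |
| MCFLe | $8$ [1] | $O(K\lg n)$ [3] |
| MLeCFLe | $O(\lg n)$ [7, 16] | $O(K^F\lg n+\lg K^E\lg\lvert V\rvert)$ [16] |

Most of the tools are known:

- The offline price ascent, the pruning by length and the tripling of leases are those of Nagarajan and Williamson [17], who build on Jain and Vazirani [11]. The leftover that we spend is the one that [11] exploits for $k$-median.
- Swamy and Kumar [19] combined such prices with Steiner trees for connected facility location.
- The online bids and the harmonic analysis follow Fotakis [8] and [17]. We use a sliding window, so leases need not be aligned. Coester and Turoczy [6] likewise avoid assumptions on lease structure for PP.
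- Stopping a price at a penalty comes from [5, 14]. The half-distance penalties and the comparison with a Steiner optimum are taken from [13].

## 2 Connected facility leasing

An instance of CFLe consists of a finite metric $(V,d)$, viewed as a complete graph, facilities $F\subseteq V$, a root $r\in F$, lease lengths $\delta_1,\dots,\delta_K\in\mathbb N$, lease costs $\gamma_k^f\ge0$, a factor $M\ge1$, and client sets $D_1,\dots,D_T\subseteq V$. A **request** $j$ is a client together with its arrival instant $t_j$, and $n$ is the number of requests. A **lease** $\ell=(f,k,t)$, with $t\in[T]$, costs $\gamma_\ell=\gamma_k^f$ and is **active** during $[t,t+\delta_k)$. In [13] the leases of $r$ are free, but we will not need this.

A solution buys leases, assigns each request $j$ to a lease $a(j)$ active at $t_j$, and buys core edges joining the leased facilities to $r$. Its cost is $L+C+S$. Here $L$ is the cost of the leases, $C$ is the total distance from requests to their leases, and $S$ is $M$ times the length of the core. We write $L^*,C^*,S^*$ for these costs in a fixed optimum solution.

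Let $d(j,\ell)$ be the distance from $j$ to the facility of $\ell$ if $\ell$ is active at $t_j$, and $\infty$ otherwise. Let $x^+=\max\{x,0\}$. Algorithm 1 gives each request a **price** $\alpha_j$, subject to

$$\sum_j\bigl(\alpha_j-d(j,\ell)\bigr)^+\le\gamma_\ell\qquad\text{for every lease }\ell. \tag{1}$$

**Algorithm 1:** Approximation algorithm for CFLe.

1. Start with all prices zero and unfrozen. While some price is unfrozen, raise the unfrozen prices at a common rate until any further increase would violate (1) for some $\ell$. Record the **star** $(\ell,N)$, where $N=\{j: d(j,\ell)\le\alpha_j\}$, and freeze the prices in $N$.
2. Scan the stars from the longest lease to the shortest. Keep a star if it shares no request with a star already kept.
3. For each kept star, with $\ell=(f,k,t)$, buy $(f,k,t-\delta_k)$, $\ell$ and $(f,k,t+\delta_k)$. Assign each request to its nearest active lease.
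4. For each kept star, buy a core edge, called a **link**, from its facility to one of its members. Buy a minimum spanning tree on the clients and $r$.

In Line 3, a start before instant 1 is moved to 1, and a start after $T$ is dropped. Each round of Line 1 freezes a new request and amounts to solving one piecewise linear equation per lease, so the running time is polynomial.

**Theorem 1.** *If $M=1$, Algorithm 1 is a 5-approximation for CFLe. If its spanning tree is replaced by a $\beta$-approximate Steiner tree on the clients and $r$, it is a $(3+\beta)$-approximation.*

*Proof.* Let $J$ be the set of requests that the optimum assigns to a lease $\ell$. By (1), $\sum_{j\in J}\alpha_j\le\gamma_\ell+\sum_{j\in J}d(j,\ell)$. Summing over the optimum leases gives

$$\sum_j\alpha_j\le L^*+C^*. \tag{2}$$

Consider a kept star $(\ell,N)$. When it was recorded, (1) was tight and the prices in $N$ became final, so $\gamma_\ell=\sum_{j\in N}(\alpha_j-d(j,\ell))$. Its three leases, its link and the connections of its members therefore cost at most
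$$3\gamma_\ell+2\sum_{j\in N}d(j,\ell)\le3\sum_{j\in N}\alpha_j .$$

Now let $j$ belong to no kept star, and let $(\ell,N)$ be the star that froze it. Then $j$ has the highest price in $N$. This star was discarded, so it shares a request $i$ with a kept star whose lease $\ell'$ is at least as long as $\ell$. Since $\ell$ is active at both $t_i$ and $t_j$, these instants differ by less than the length of $\ell'$. Since $\ell'$ is active at $t_i$, one of its three copies is active at $t_j$. The distance from $j$ to that copy is at most $d(j,\ell)+d(i,\ell)+d(i,\ell')\le\alpha_j+2\alpha_i\le3\alpha_j$. The kept stars are disjoint, so

$$L+C+(\text{cost of the links})\le3\sum_j\alpha_j. \tag{3}$$

The links and the tree join every leased facility to $r$. The optimum core, together with the optimum's client connections, is a connected graph of length at most $S^*+C^*$ containing all clients and $r$. A $\beta$-approximate Steiner tree thus costs at most $\beta(S^*+C^*)$. Doubling that graph and shortcutting an Euler tour shows that the minimum spanning tree obeys this bound with $\beta=2$. By (2) and (3), the total cost is at most $3(L^*+C^*)+\beta(S^*+C^*)$. □

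The algorithm of [13] links *every* request to its facility. Those links cost at most $C$, so (2) and (3) also give its factor $6+\beta$. With one link per star, the value $\beta=1.39$ of [4] gives 4.39, and the value $\beta=1.288$ from the recent preprint [12] gives 4.288.

In the online version, requests are revealed in order of time and decisions are irrevocable. We process simultaneous requests one by one. Each request $i$ holds a **bid** $b_i^k$ for each lease type $k$. At instant $t$, let $W_k$ be the set of requests seen so far whose instants lie in $(t-\delta_k,t]$. Algorithm 2 maintains

$$\sum_{i\in W_k}\bigl(b_i^k-d(i,f)\bigr)^+\le\gamma_k^f\qquad\text{for all }f\in F,\ k\in[K]. \tag{4}$$

Lowering a bid, advancing $t$, and adding a request with zero bids all preserve (4).

**Algorithm 2:** Online algorithm for CFLe, when request $j$ arrives at instant $t$.

1. Raise $\alpha_j$ from zero, keeping $b_j^k=\alpha_j$ for every $k$, until (a) $\alpha_j=d(j,\ell)$ for a lease $\ell$ already bought, or (b) any further increase would violate (4) for some $f$ and $k$.
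2. In case (a), assign $j$ to $\ell$. Otherwise buy $(f,k,t)$, assign $j$ to it, and set $b_i^k\leftarrow\min\{b_i^k,d(i,f)\}$ for all $i\in W_k$.
3. Link $j$ to its facility, and join $j$ to $r$ using an online Steiner tree algorithm.

Let $H_n=1+\frac12+\dots+\frac1n$.

**Theorem 2.** *If $M=1$ and the Steiner tree algorithm is $\beta$-competitive, then Algorithm 2 is $\bigl((K+2)(2H_n+1)+\beta\bigr)$-competitive for CFLe.*

*Proof.* Request $j$ brings bids totalling $K\alpha_j$, and each purchase lowers the sum of all bids by exactly its cost. Bids stay nonnegative, and $d(j,a(j))\le\alpha_j$ in both cases of Line 2. Hence

$$L+2C\le(K+2)\sum_j\alpha_j. \tag{5}$$

Let $J$ be the set of requests that the optimum assigns to a lease of type $k$ at $f$. For $i\in J$, put $d_i=d(i,f)$ and $e_i=\alpha_i-d_i$. Fix $h\le|J|$, and let $A$ consist of the $h$ requests of $J$ with the largest values $e_i$. Let $e_{(h)}$ be the least of these values, and let $j$ be the last request of $A$ to arrive.

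Consider the end of Line 1 for $j$. The requests of $A$ share a lease of type $k$, so $A\subseteq W_k$. For each $i\in A$, either $b_i^k=\alpha_i$, or $b_i^k=d(i,g)$ for some facility $g$ leased with type $k$ at an instant in $[t_i,t_j]$. In the second case that lease is still active at $t_j$, so rule (a) gives $\alpha_j\le d(j,g)\le d_j+d_i+b_i^k$. In both cases $b_i^k-d_i\ge e_{(h)}-2d_i$. Summing over $A$ and using (4), we get $h\,e_{(h)}\le\gamma_k^f+2\sum_{i\in J}d_i$. Dividing by $h$ and summing over $h$,

$$\sum_{i\in J}\alpha_i\le H_n\gamma_k^f+(2H_n+1)\sum_{i\in J}d_i. \tag{6}$$

Thus $\sum_j\alpha_j\le(2H_n+1)(L^*+C^*)$. The links cost at most $C$, and the tree costs at most $\beta(S^*+C^*)$ as in Theorem 1. The result now follows from (5). □

The greedy online Steiner tree algorithm is $O(\lg n)$-competitive [10], so the factor is $O(K\lg n)$.

## 3 Leasing-connected facility leasing

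In the **leasing-connected facility leasing problem** (LeCFLe), there are $K^F=K$ facility lease types and $K^E$ edge lease types, each with its own length. Leasing an edge $e$ with type $k$ costs $\gamma_k^E d(e)$, where $\gamma_k^E\ge1$, and $S$ is the total cost of the edge leases. The facility serving $j$ must be joined to $r$ by edges active at $t_j$. The underlying problem, STLe, asks for the cheapest edge leases that join each request $j$ to $r$ at instant $t_j$.

From now on, let
$$\rho=6\ \text{ offline},\qquad \rho=(K+2)(2H_n+1)\ \text{ online}.$$
We choose leases and assignments by Lines 1–3 of Algorithm 1 or Lines 1–2 of Algorithm 2. Inequalities (2), (3), (5) and (6) use nothing about the optimum core, so in both settings

$$L+2C\le\rho\,(L^*+C^*). \tag{7}$$

**Theorem 3.** *If $\gamma_1^E=1$, an algorithm with factor $\beta$ for STLe yields one with factor $\rho+\beta$ for LeCFLe, both offline and online.*

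*Proof.* Run the STLe algorithm on all requests. Link each request $j$ to its facility by an edge lease of type 1 starting at $t_j$. The result is feasible, and the links cost at most $C$. Adding the same kind of links to the optimum core gives an STLe solution of cost at most $S^*+C^*$. So the total cost is at most $L+2C+\beta(S^*+C^*)$, and (7) applies. □

STLe has an $O(K^E)$-approximation [2]. Its generalization SLe, in which given pairs must be joined at given instants, has a randomized $O(\lg K^E\lg|V|)$-competitive algorithm [16]. These give the second row of Table 1.

## 4 Multi-commodity connected facility leasing

In the **multi-commodity connected facility leasing problem** (MCFLe), there is no root and clients arrive in pairs. A pair $(u,v)$ arriving at instant $t$ pays the length of a shortest route from $u$ to $v$. The route may **jump** for free between two facilities that have leases active at $t$ and are joined by the core. The total paid by the pairs is $C$. Permanent core edges that would close a cycle can be skipped, so the core may be taken to be a forest.

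In the leasing-connected version (MLeCFLe), core edges are leased as in Section 3, and a jump needs edges active at $t$. Online, a pair may use only what has been bought by its instant.

We treat each end of each pair as a separate request $j$, with **penalty** $\pi_j=d(u,v)/2$. (The count $n$ in [13] merges coinciding ends, which changes $\lg n$ by at most a constant factor.) We choose leases and assignments as in Section 3, with one more rule: *a price stops rising when it reaches the penalty.* Offline, a request stopped in this way is frozen without recording a star, and is left unassigned unless it belongs to a kept star. Online, it is left unassigned and no lease is bought for it.

**Theorem 4.** *If $M=1$, an algorithm with factor $\beta$ for Steiner forest yields one with factor $\rho+\beta$ for MCFLe. If $\gamma_1^E=1$, an algorithm with factor $\beta$ for SLe yields one with factor $\rho+\beta$ for MLeCFLe. Both statements hold offline and online.*

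*Proof.* Let $c_j=d(j,a(j))$ if $j$ is assigned, and $c_j=\pi_j$ otherwise. An unassigned request has $c_j=\alpha_j$, and the other requests are charged exactly as before. So (3) and (5) hold with $\sum_jc_j$ in place of $C$.

Consider the optimum route of a pair $(u,v)$. If it has no jump, it costs at least $\pi_u+\pi_v\ge\alpha_u+\alpha_v$. Otherwise, associate $u$ with the lease where its first jump starts, and $v$ with the lease where its last jump ends. The route costs at least the sum of these two distances. For each optimum lease, apply (1) offline, or (6) online, to the set $J$ of requests associated with it. The proof of (6) holds for any set of requests at whose instants the lease is active, and the new rule does not affect it. Summing, we obtain the same bounds on $\sum_j\alpha_j$ as before. Hence
$$L+2\sum_jc_j\le\rho\,(L^*+C^*).$$

Run the Steiner algorithm on all pairs, and link each assigned request to its facility. When edges are leased, use type 1 at the request's instant. If both ends of a pair are assigned, their facilities are joined through $u$ and $v$, so the route and the two links cost at most $2c_u+2c_v$. If an end is unassigned, say $u$, the direct route costs $2c_u$, and the link of $v$, if any, costs $c_v$. So routes and links together cost at most $2\sum_jc_j$.

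Finally, add the paid edges of every optimum route to the optimum core, again with type 1 when edges are leased. This joins every pair at its instant, at cost at most $S^*+C^*$. The Steiner algorithm therefore spends at most $\beta(S^*+C^*)$, and the total cost is at most $\rho(L^*+C^*)+\beta(S^*+C^*)$. □

Steiner forest has a 2-approximation [1] and an $O(\lg n)$-competitive algorithm [3], which give the third row of Table 1. The online entry of the last row follows from the SLe algorithm of [16].

For the offline entry, we need an $O(\lg n)$-approximation for SLe. We follow the tree method of [16], using the following embedding (Corollary 2.4 of [7], based on [9]). Given $U\subseteq V$, one can sample in polynomial time a tree $\mathscr T$ on $U$, with edge lengths given by $d$, and a map $\varphi:V\to U$ fixing $U$, such that
$$\mathbb E\,d_{\mathscr T}(\varphi(x),\varphi(y))\le O(\lg|U|)\,d(x,y)\qquad\text{for all }x,y\in V.$$
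Let $U$ be the set of request locations. In an optimum SLe solution, replace each lease of an edge $xy$ by leases of the same type and start along the tree path from $\varphi(x)$ to $\varphi(y)$. This gives a feasible solution inside $\mathscr T$ whose expected cost is $O(\lg n)$ times the optimum. On a tree, SLe splits into one PP instance per edge, and dynamic programming solves each exactly in polynomial time [16]. This completes Table 1.

## 5 Future research directions

Our results do not address (smallest) scale factors above 1, the case left open in [13]. The proofs turn the optimum's client connections into core edges at no extra cost, and this step loses a factor $M$ in general. It would also be interesting to know whether one link per star can be made to work with several commodities, where a facility may have to be attached to many components of the Steiner forest.

## References

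1. Agrawal, A., Klein, P., Ravi, R.: When trees collide: An approximation algorithm for the generalized Steiner problem on networks. SIAM J. Comput. 24(3), 440–456 (1995)
2. Anthony, B.M., Gupta, A.: Infrastructure leasing problems. In: IPCO, LNCS, vol. 4513, pp. 424–438 (2007)
3. Berman, P., Coulston, C.: On-line algorithms for Steiner tree problems. In: STOC, pp. 344–353 (1997)
4. Byrka, J., Grandoni, F., Rothvoß, T., Sanità, L.: Steiner tree approximation via iterative randomized rounding. J. ACM 60(1) (2013)
5. Charikar, M., Khuller, S., Mount, D.M., Narasimhan, G.: Algorithms for facility location problems with outliers. In: SODA, pp. 642–651 (2001)
6. Coester, C., Turoczy, A.: Primal-dual online algorithms for the parking permit problem. arXiv:2607.08262 (2026)
7. Englert, M., Gupta, A., Krauthgamer, R., Räcke, H., Talgam-Cohen, I., Talwar, K.: Vertex sparsifiers: New results from old techniques. SIAM J. Comput. 43(4) (2014). Numbering as in arXiv:1006.4586
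8. Fotakis, D.: A primal-dual algorithm for online non-uniform facility location. J. Discrete Algorithms 5(1), 141–148 (2007)
9. Gupta, A., Nagarajan, V., Ravi, R.: An improved approximation algorithm for requirement cut. Oper. Res. Lett. 38(4) (2010)
10. Imase, M., Waxman, B.M.: Dynamic Steiner tree problem. SIAM J. Discrete Math. 4(3), 369–384 (1991)
11. Jain, K., Vazirani, V.V.: Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. J. ACM 48(2), 274–296 (2001)
12. Li, A., Zeng, J., Zhang, I., Zhang, S.: An improved Steiner tree approximation algorithm. arXiv:2612.27841 (2026)
13. de Lima, M.S., San Felice, M.C., Lee, O.: Connected facility leasing problems. In: ICTCS (2017)
14. de Lima, M.S., San Felice, M.C., Lee, O.: Facility leasing with penalties. arXiv:1610.00575 (2016)
15. de Lima, M.S., San Felice, M.C., Lee, O.: On a leasing variant of the online connected facility location problem. In: Anais do XXXVI Congresso da Sociedade Brasileira de Computação, pp. 836–839 (2016)
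16. Meyerson, A.: The parking permit problem. In: FOCS, pp. 274–282 (2005)
17. Nagarajan, C., Williamson, D.P.: Offline and online facility leasing. Discrete Optim. 10(4), 361–370 (2013)
18. San Felice, M.C., Cheung, S.S., Lee, O., Williamson, D.P., Fernandes, C.G.: The online prize-collecting facility leasing problem. Manuscript (2016), as cited in [13]
19. Swamy, C., Kumar, A.: Primal-dual algorithms for connected facility location problems. Algorithmica 40, 245–269 (2004)
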